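# Sharp Guarantees for Newsvendor Ordering with Lead Times under Variation Distance Ambiguity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rahimian, Bayraksan and Homem-de-Mello solved the single-period newsvendor problem when the demand distribution ranges over a variation distance ball. We study how much can be gained over a newsvendor-type rule, namely one fixed base-stock level per product, when their model is extended to many periods and products. Demand is bounded and backlogged, holding and backlog costs are linear, and each period's conditional demand distribution lies in the ball. The criterion is worst-case long-run average cost.

With a common lead time, the best base-stock policy costs at most $1+1/\sqrt2$ times the optimum. Taken over all multi-product instances, this constant is sharp at every positive radius. With $k$ distinct lead times, the worst ratio is $(1+o(1))k$ at every positive radius, although it equals one at radius zero. If the critical ratios stay bounded away from zero and one, the worst ratio is of order $\sqrt k$. The guarantees hold for every ambiguity set on a bounded support that is closed under mixtures.

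## 1 Introduction

Much of inventory theory reduces a dynamic problem to a newsvendor problem. Suppose demands are independent and identically distributed (i.i.d.) and shortages are backlogged. It is then optimal to restore the inventory position to a fixed *base-stock level*, the newsvendor solution for lead-time demand (Karlin and Scarf, 1958). Several products can be treated one at a time, whatever their lead times.

Rahimian et al. (2017), henceforth RBH, study a newsvendor who trusts a nominal distribution only up to variation distance $\gamma$, the *level of robustness*. They obtain the optimal order in closed form and propose multi-period and multi-product models as a next step. With stationary data and immediate delivery, their order quantity is an optimal base-stock level.

Lead times change the picture. To harm a fixed level, nature can keep demand high or low for a long time, and an adaptive decision maker can detect this. To harm an adaptive decision maker, nature must keep producing surprises, and with several lead times it must do so on several time scales at once. We ask how much adaptation can save.

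### 1.1 The Setting

We keep the ambiguity set of RBH and their overage and underage costs. In each period nature observes the past and selects a distribution for the demand vector from the ball. Each product has a deterministic lead time, and orders are nonnegative. We compare the best base-stock policy with the best history-dependent policy by their worst-case long-run average costs.

### 1.2 Contributions and Summary of Main Results

Our results for this model are as follows.

(i) *Common lead time.* The best base-stock policy is within a factor $1+1/\sqrt2$ of optimal, so adaptation saves at most a fraction $\sqrt2-1$ of its cost. Over multi-product instances, the factor is sharp for each $\gamma>0$. We also find the exact worst factor for each lead time, taken over all instances and all $\gamma$ (Theorem 1).

(ii) *Different lead times.* No constant guarantee survives. For each $\gamma>0$, the worst factor with $k$ distinct lead times lies between $k+\frac12$ and $k+O(k^{2/3})$ (Theorem 2).

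(iii) *Moderate critical ratios.* If each product's two unit costs are within a fixed factor of each other, the worst factor is $\Theta(\sqrt k)$ (Theorem 3).

The guarantees come from lower bounds on the cost of every policy. For (i) and (ii), we take a demand process that is bad for fixed levels and splice independent subsequences of it into a process that is bad for adaptive policies.

### 1.3 Literature Review

The variation distance newsvendor was studied by Jiang and Guan (2015) and RBH. Rahimian et al. (2021) treat effective scenarios in multistage programs with this distance. Constraining conditional distributions period by period is the rectangular model of Iyengar (2005). Without lead times, Ahmed et al. (2007) and Shapiro (2012) establish base-stock optimality in such models. Xin and Goldberg (2015) solve a related model with martingale demand.

Constant-factor guarantees are known for inventory models with a specified demand law; see Levi et al. (2007) and the tight $\sqrt2$ bound of Hu (2026) for base stock with lost sales. We are not aware of published guarantees for base stock that cover lead times and arbitrary rectangular ambiguity sets.

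We borrow several tools. Lemma 3 uses a form of systematic sampling (Madow, 1949). The dyadic telescoping argument in Theorem 3(ii), and the idea of randomizing on many scales in Theorem 3(i), come from work on predicting averages of arbitrary sequences (Drucker, 2013; Qiao and Valiant, 2019). The number $n-\lambda_n$ defined by (3) also arises in two-colorings of powers of paths (Antoniuk et al., 2022), although we do not use that result.

### 1.4 Organization

Section 2 gives the model and two examples. Sections 3 and 4 treat common and different lead times, and Section 5 concludes. The Appendix contains the proofs.

## 2 Problem Formulation and Assumptions

### 2.1 Problem Setup

There are finitely many products, and $\xi_t=(\xi_t^i)_i$ is the demand vector in period $t\ge1$. The nominal distribution $\mathbb P_0$ is supported on a bounded subset of the nonnegative orthant. For $0\le\gamma\le2$, let

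$$\mathcal P_\gamma:=\Big\{\mathbb P\ll\mathbb P_0:\ \int\Big|\frac{d\mathbb P}{d\mathbb P_0}-1\Big|\,d\mathbb P_0\le\gamma\Big\}.$$

For one product with a positive density on an interval, this is the ambiguity set of RBH. A demand process is *admissible* if, for every $t$, the conditional law of $\xi_t$ given $\xi_1,\dots,\xi_{t-1}$ lies in $\mathcal P_\gamma$ almost surely.

Product $i$ has lead time $n_i-1\ge0$ and cost function

$$h_i(x,S):=W_i(x-S)_++U_i(S-x)_+,\qquad W_i,U_i>0. \tag{1}$$

This is the cost of RBH with their income coefficient $V$ set to zero, so that costs are nonnegative. The critical ratio is $Q_i:=U_i/(U_i+W_i)$.

Let $x_t^i$ be the inventory position after ordering in period $t$. It must cover the demand in the *window* $\{t,\dots,t+n_i-1\}$, which is

$$S_t^i:=\xi^i_t+\dots+\xi^i_{t+n_i-1}.$$

A *policy* $\pi$ chooses $x_t$ as a measurable function of $\xi_1,\dots,\xi_{t-1}$, subject to $x_{t+1}\ge x_t-\xi_t$. The initial position $x_1$ is free. The cost of the policy is

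$$f_\gamma(\pi):=\limsup_{T\to\infty}\ \sup_{\xi\text{ admissible}}\ \frac1T\sum_{t=1}^T\sum_i\mathbb E\,h_i(x_t^i,S_t^i). \tag{2}$$

A *base-stock policy* has $x_t\equiv x$, and we write its cost as $f_\gamma(x)$. Put

$$\mathrm{OPT}:=\inf_\pi f_\gamma(\pi),\qquad \mathrm{BS}:=\inf_x f_\gamma(x).$$

Let $\rho(k,\gamma)$ be the least $C$ such that $\mathrm{BS}\le C\cdot\mathrm{OPT}$ in all instances with $k$ distinct lead times and level of robustness $\gamma$.

At $\gamma=0$, $S_t$ is independent of $x_t$, so $\rho(k,0)=1$. For one product with zero lead time, $f_\gamma(x)$ is the objective function of RBH.

### 2.2 Examples

**Example 1 (Demand surges)** Fix window lengths $n_1<\dots<n_k$ and an integer $d\ge2$. In each period at most one of $d$ *labels* appears, and each label has nominal probability $d^{-2}$. For every $j\le k$ and label $a$ there is a product $(j,a)$ with window length $n_j$. Its demand is $2$ when $a$ appears and $1$ otherwise. Its costs are $U=1/n_j$ and $W=1/(dn_j)$. ■

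**Example 2 (Common demand)** There are $k$ products with identical demands, nominally uniform on $[1,2]$. For $\gamma>0$, product $j$ has $n_j=2^{j-1}\lceil16/\gamma^2\rceil$ and $W_j=U_j=1/n_j$. ■

## 3 Characterization of the Loss with a Common Lead Time

### 3.1 Preliminaries

Define

$$\lambda_n:=\max_{\ell\in\{1,\dots,n\}}\Big\{2n+1-\ell-\frac{n(n+1)}{2\ell}\Big\},\qquad R_n:=\frac n{\lambda_n}. \tag{3}$$

| Lead time $n-1$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|---|
| $R_n$ | 1 | 4/3 | 3/2 | 3/2 | 20/13 | 30/19 | 35/22 |

### 3.2 The Guarantee and Discussion

**Theorem 1.** *Consider problem (2) when all products have lead time $n-1$.*

*(i) In every instance, $\mathrm{BS}\le R_n\cdot\mathrm{OPT}$. Moreover, $R_n<1+1/\sqrt2$.*

*(ii) For every $n$, the constant $R_n$ is best possible. It is approached in Example 1 with $k=1$, $\gamma=2$ and $d\to\infty$.*

*(iii) For every $0<\gamma\le2$, the worst factor over all $n$ is $\rho(1,\gamma)=1+1/\sqrt2$.*

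**Remark 1.** Since $R_1=1$, repeated use of the RBH order quantity is optimal when delivery is immediate. By part (ii), a lead time of one period already allows savings arbitrarily close to one quarter in multi-product instances.

Part (i) concerns the best base-stock levels, and we do not give an efficient way to compute them. Levels obtained from a single newsvendor problem have a slightly weaker guarantee.

**Proposition 1.** *Suppose all products have the same lead time. Let $x^{\rm nv}$ minimize $\sup_{\xi\text{ admissible}}\sum_i\mathbb E\,h_i(x^i,S_1^i)$. Then $f_\gamma(x^{\rm nv})\le2\cdot\mathrm{OPT}$.*

## 4 Characterization of the Loss with Different Lead Times

### 4.1 Arbitrary Critical Ratios

**Theorem 2.** *For every $k\ge1$ and $0<\gamma\le2$,*

$$\frac{k+1+\sqrt{k^2+1}}2\ \le\ \rho(k,\gamma)\ \le\ \Big(1+\frac1{\sqrt2}\Big)k.$$

*For $k\ge9$ we also have $\rho(k,\gamma)\le k/(1-2k^{-1/3})$. In particular, $\rho(k,\gamma)/k\to1$ as $k\to\infty$.*

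**Remark 2.** The costs in (2) are additive and the products share no resource, so they interact only through the ambiguity set. This alone makes the worst factor jump from $1$ at $\gamma=0$ to more than $k$ at every $\gamma>0$.

### 4.2 Moderate Critical Ratios

The lower bound in Theorem 2 uses Example 1, which has many products, long lead times and critical ratios near one. Extreme critical ratios are necessary for linear growth. Let

$$A:=\max_i\max\{U_i/W_i,\ W_i/U_i\},$$

and let $k^*$ be the number of distinct values of $\lfloor\log_2n_i\rfloor$. Thus $k^*\le\min\{k,\ 1+\log_2\max_in_i\}$.

**Theorem 3.** *(i) In every instance, $\mathrm{BS}\le9A\sqrt{k^*}\cdot\mathrm{OPT}$.*

*(ii) For every $k\ge1$ and $0<\gamma\le2$, Example 2 has $A=1$, $k^*=k$ and $\mathrm{BS}\ge\frac13\sqrt k\cdot\mathrm{OPT}>0$.*

**Remark 3.** Fix $\gamma>0$ and a bound on $A$. By Theorem 3, the worst factor over instances with all lead times at most $L$ is $\Theta(\sqrt{\log L})$ as $L\to\infty$.

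**Remark 4.** Our upper bounds on the cost of base stock use only that the ambiguity set is nonempty, has bounded support and is closed under mixtures. They therefore apply to $\phi$-divergence balls, Wasserstein balls and sets given by linear moment constraints on a bounded support. They also remain valid if policies may return stock.

## 5 Conclusions and Future Research

In the multi-period extension of the RBH model, the quality of a newsvendor-type rule depends on the number of distinct lead times.

- With one lead time, the worst factor is $1+1/\sqrt2$.
- With $k$ lead times, it is asymptotic to $k$.
- With $k$ lead times and moderate critical ratios, it is of order $\sqrt k$.

We have not determined $\rho(k,\gamma)$ exactly for $k\ge2$, nor the best joint dependence on $A$ and $k$. The complexity of computing the best base-stock levels is a further question.

## References

Ahmed, S., U. Çakmak, and A. Shapiro (2007). Coherent risk measures in inventory problems. *European Journal of Operational Research* 182(1), 226–238.

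Antoniuk, S., A. Dudek, and A. Ruciński (2022). Powers of Hamiltonian cycles in randomly augmented Dirac graphs – the complete collection. arXiv:2204.10738.

Drucker, A. (2013). High-confidence predictions under adversarial uncertainty. *ACM Transactions on Computation Theory* 5(3).

Fan, K. (1953). Minimax theorems. *Proceedings of the National Academy of Sciences* 39(1), 42–47.

Hu, M. (2026). A tight $\sqrt2$ guarantee for base stock and a 1.6 guarantee for $(r,Q)$ policies in continuous-review lost-sales inventory systems. arXiv:2610.34576.

Iyengar, G. (2005). Robust dynamic programming. *Mathematics of Operations Research* 30(2), 257–280.

Jiang, R. and Y. Guan (2015). Risk-averse two-stage stochastic program with distributional ambiguity. Optimization Online.

Karlin, S. and H. Scarf (1958). Inventory models of the Arrow–Harris–Marschak type with time lag. In *Studies in the Mathematical Theory of Inventory and Production*. Stanford University Press.

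Levi, R., M. Pál, R. Roundy, and D. Shmoys (2007). Approximation algorithms for stochastic inventory control models. *Mathematics of Operations Research* 32(2), 284–302.

Madow, W. G. (1949). On the theory of systematic sampling, II. *Annals of Mathematical Statistics* 20(3), 333–354.

Qiao, M. and G. Valiant (2019). A theory of selective prediction. In *Conference on Learning Theory*.

Rahimian, H., G. Bayraksan, and T. Homem-de-Mello (2017). Distributionally robust newsvendor problems with variation distance. Optimization Online.

Rahimian, H., G. Bayraksan, and T. Homem-de-Mello (2021). Effective scenarios in multistage distributionally robust optimization with a focus on total variation distance. arXiv:2109.06791.

Shapiro, A. (2012). Minimax and risk averse multistage stochastic programming. *European Journal of Operational Research* 219(3), 719–726.

Xin, L. and D. A. Goldberg (2015). Distributionally robust inventory control when demand is a martingale. arXiv:1511.09437.

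## A Appendix

### A.1 Notation and Preliminary Results

**Lemma 1.** *Take countably many independent admissible processes and a random schedule independent of them. Suppose the schedule assigns to each period one term of one process, and uses terms of any one process in strictly increasing order. Then the resulting process is admissible.*

*Proof.* Condition on the schedule, and consider the term placed in period $t$. Given the other processes and all earlier terms of its own process, its law lies in $\mathcal P_\gamma$. This information determines the demands placed before period $t$. The law given those demands alone is therefore a mixture of members of $\mathcal P_\gamma$. Mixtures preserve absolute continuity and the bound on the distance. ■

In particular, shifts and mixtures of admissible processes are admissible.

A *class* $I$ is the set of all products with a given window length $n$. Write $h_I:=\sum_{i\in I}h_i$, and take inner products over the coordinates in $I$. Define

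$$g_{I,T}(x):=\sup_{\xi\text{ admissible}}\frac1T\sum_{t=1}^T\mathbb E\,h_I(x,S_t),\qquad G_{I,T}:=\min_xg_{I,T}(x).$$

The minimum is attained in any compact box $X$ containing all possible window demands. Cutting a long horizon into stretches of length $T$ gives, for every $T$,

$$f_\gamma(x)\le\sum_Ig_{I,T}(x),\qquad\text{and hence}\qquad \mathrm{BS}\le\sum_IG_{I,T}. \tag{4}$$

Call a random vector $s$ a *multiplier* for $I$ if $\mathbb Es=0$ and $s^i\in[-W_i,U_i]$ for all $i\in I$.

**Lemma 2.** *Let $\eta>0$. There are an admissible process $\xi$ and a function $\sigma$ such that, for an independent $\tau$ uniform on $\{1,\dots,T\}$, the vector $\sigma(S_\tau)$ is a multiplier and*

$$\mathbb E[\sigma(S_\tau)\cdot S_\tau]\ge(G_{I,T}-\eta)_+.$$

*Proof.* The function $\mathbb E\,h_I(x,S_\tau)$ is convex and continuous in $x$ on the compact box $X$. It is affine in the law of $\xi$, which ranges over a convex set. By the minimax theorem (Fan, 1953), the minimum and supremum can be exchanged. Hence some admissible $\xi$ has $\min_{x\in X}\mathbb E\,h_I(x,S_\tau)\ge G_{I,T}-\eta$.

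Let $x^i$ be a $Q_i$-quantile of $S^i_\tau$. Set $\sigma^i=U_i$ above $x^i$ and $\sigma^i=-W_i$ below it. At $x^i$, the quantile property lets us choose a value in $[-W_i,U_i]$ that makes the mean zero. Then

$$\mathbb E[\sigma\cdot S_\tau]=\mathbb E[\sigma\cdot(S_\tau-x)]=\mathbb E\,h_I(x,S_\tau).\qquad■$$

All our lower bounds on OPT use the inequality $h_I(x,S)\ge s\cdot(S-x)$ as follows. Let $\zeta$ be a demand process and let $\Gamma$ be a set of periods, none earlier than $t$. Suppose a multiplier $s$ is independent of the family of demands outside $\Gamma$. Then $s$ is independent of $x_t$, so every policy facing $\zeta$ satisfies

$$\mathbb E\,h_I(x_t,S_t)\ \ge\sum_{u\in\Gamma,\ u\le t+n-1}\mathbb E[s\cdot\zeta_u]. \tag{5}$$

If $x_t$ is not integrable, the left side is infinite and (5) is trivial.

### A.2 Proofs of Section 3

#### A.2.1 A Covering Lemma

For an integer $b$ with $(n+1)/2\le b\le n$, put $m=2b-n-1$. Since $0\le m\le b-1$,

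$$H(b):=\sum_{o=0}^{b-1}\min\{b,n-o\}=b^2-\frac{m(m+1)}2\ \ge\ \frac{b(n+1)}2. \tag{6}$$

Also, $H(b)/b$ is the expression maximized in (3), evaluated at $b$.

Let $\ell$ be the largest integer with $2\ell(\ell-1)<n(n+1)$. Comparing consecutive terms shows that $\ell$ attains the maximum in (3). Moreover, $(n+1)/2\le\ell\le n$. Put

$$H:=H(\ell)=\ell\lambda_n,\qquad\kappa:=n+1-\ell,\qquad m:=\ell-\kappa,\qquad q_o:=\min\{\ell,n-o\}.$$

The inequalities $2\ell(\ell-1)<n(n+1)\le2\ell(\ell+1)$ give

$$m(m-1)\le2\kappa^2-2,\qquad 2(\kappa-1)\le\lambda_n\le2\kappa. \tag{7}$$

For the first of these, the strict inequality reads $m(m-1)<2\kappa^2$, and both sides are even.

**Lemma 3.** *There are random integers $1\le J_1<\dots<J_\ell\le n$ and $r_0,\dots,r_{\ell-1}\ge0$ such that the sets*

$$C_o:=\{J_1+r_o,\dots,J_{q_o}+r_o\},\qquad 0\le o<\ell,$$

*lie in $\{1,\dots,n\}$ and satisfy $\sum_o\Pr(j\in C_o)=H/n$ for $j=1,\dots,n$.*

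*Proof.* Call the vector $(\sum_o\Pr(j\in C_o))_j$ the *profile* of a design. We mix two kinds of design.

*Unshifted designs.* Take all $r_o=0$. For $v\le\ell$, the index $J_v$ lies in $w_v:=\min\{\ell,n+1-v\}$ of the sets, and $\sum_{v\le\ell}w_v=H$. Extend this nonincreasing sequence by $w_v:=\kappa$ for $\ell<v\le n$. We claim that every vector $\omega$ with

$$0\le\omega_j\le w_j\quad(1\le j\le n),\qquad\sum_j\omega_j=H \tag{8}$$

is a profile.

Split $(0,H]$ into consecutive half-open intervals of lengths $\omega_1,\dots,\omega_n$. Draw $Z$ uniformly from $(0,1)$, and let $J_v$ be the index of the interval containing

$$z_v:=w_1+\dots+w_{v-1}+Zw_v.$$

Then $\sum_{v\le\ell}w_v\Pr(J_v=j)=\omega_j$.

The indices $J_v$ are nondecreasing. If $J_v=J_{v+1}=j$, then $w_j\ge\omega_j>z_{v+1}-z_v\ge w_{v+1}$, so $j\le v$. This gives

$$z_{v+1}\le\omega_1+\dots+\omega_v\le w_1+\dots+w_v<z_{v+1},$$

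a contradiction. The claim follows.

*Right-aligned designs.* Fix $J$ and take $r_o=n-J_{q_o}$. For $J=(1,\dots,\ell)$, the profile is $\nu_j=0$ for $j<\kappa$ and $\nu_j=\min\{\ell,j\}$ for $j\ge\kappa$.

*The mixture.* Put $c:=H/n$ and $\theta:=1-c/\ell$. By (6), $\ell/2<c\le\ell$, so $0\le\theta<1/2$. Use the design with profile $\nu$ with probability $\theta$. It suffices that $\omega_j:=(c-\theta\nu_j)/(1-\theta)$ satisfy (8).

The sum is correct, and $\omega_j\ge0$ because $\theta\nu_j\le\ell/2<c$. The upper bound in (8) reads

$$c\le\theta\nu_j+(1-\theta)w_j.$$

This is an equality for $j<\kappa$. The right side decreases on $\kappa\le j\le\ell$ and is constant afterwards. So only $j=\ell$ remains, where the condition is $H(2\ell-\kappa)\le n\ell^2$. Substituting $\ell=m+\kappa$ and $n=m+2\kappa-1$ gives

$$n\ell^2-H(2\ell-\kappa)=\frac\kappa2\big[2m\kappa+2\kappa(\kappa-1)-m^2-3m\big].$$

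By inspection, the bracket is nonnegative if $m=0$, or if $\kappa\ge2$ and $m\le2$. If $\kappa\ge3$ and $m\ge2$, then (7) bounds it below by $2\kappa(m-1)-4m+2\ge2m-4\ge0$. By (7), the only other cases are $(\kappa,m)=(1,1)$ and $(2,3)$, that is, $n=2$ and $n=6$.

For $n=2$, mix $\nu=(1,2)$ and $\omega=(2,1)$ equally.

For $n=6$ we have $\ell=5$, $H=19$ and $w=(5,5,4,3,2,2)$. The following mixture has constant profile $19/6$.

| Probability | Design | Profile |
|---|---|---|
| 1/6 | right-aligned, $J=(1,2,3,4,5)$ | $(0,2,3,4,5,5)$ |
| 1/3 | right-aligned, $J=(1,3,4,5,6)$ | $(2,1,3,4,4,5)$ |
| 1/2 | unshifted, by (8) | $(5,5,\frac{10}3,\frac73,2,\frac43)$ |

■

#### A.2.2 Proofs of Theorem 1(i) and Proposition 1

**Lemma 4.** *In any instance, a class $I$ with window length $n$ satisfies $\limsup_{T\to\infty}G_{I,T}\le R_n\cdot\mathrm{OPT}$.*

*Proof.* Let $T>n$, and take $\xi,\tau,\sigma$ from Lemma 2 with $\eta=1/T$. Put

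$$a_j:=\mathbb E[\sigma(S_\tau)\cdot\xi_{\tau+j-1}],\qquad\text{so that}\qquad\sum_{j=1}^na_j\ge G_{I,T}-1/T.$$

For $0\le r<n$, let $\tau_r\in\{1,\dots,T\}$ equal $\tau-r$ modulo $T$, and let $s^{(r)}:=\sigma(S_{\tau_r})$. Since $\tau_r$ is uniform and independent of $\xi$, the vector $s^{(r)}$ is a multiplier. Since $\tau_r+r=\tau$ except with probability $r/T$,

$$\mathbb E[s^{(r)}\cdot\xi_{\tau+j-1}]=a_{j+r}+O(1/T)\qquad(1\le j\le n-r). \tag{9}$$

The implied constant depends only on the instance.

Draw $(J,r)$ from Lemma 3 independently of $(\xi,\tau)$, and form the *block*

$$(\xi_{\tau+J_1-1},\dots,\xi_{\tau+J_\ell-1}).$$

Let $\zeta$ be the concatenation of blocks built from independent copies of $(\xi,\tau,J,r)$. It is admissible by Lemma 1.

Fix a policy and a period $t$. The first block beginning at or after $t$ begins at $t+o$ for some $0\le o<\ell$, and the window contains its first $q_o$ entries. Apply (5) to this block with its multiplier $s^{(r_o)}$. By (9), the expected cost of class $I$ in period $t$ is at least

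$$\sum_j\Pr(j\in C_o)\,a_j-O(1/T).$$

The offset $o$ cycles through all $\ell$ values, and the other classes have nonnegative costs. Lemma 3 therefore gives

$$\mathrm{OPT}\ge\frac H{n\ell}\sum_ja_j-O(1/T)\ge\frac{G_{I,T}}{R_n}-O(1/T).\qquad■$$

*Proof of Theorem 1(i).* The first claim follows from (4) and Lemma 4. For the second, write $b=\lceil n/\sqrt2\rceil=n/\sqrt2+e$ with $0<e<1$. Evaluating (3) at $b$ gives

$$\lambda_n-(2-\sqrt2)n\ \ge\ \frac{b-e^2-n/2}{b}\ >\ 0.$$

Finally, $1/(2-\sqrt2)=1+1/\sqrt2$. ■

For the next proof, and again in Section A.3, take $\xi$ and $s=\sigma(S_1)$ from Lemma 2 with $T=1$. For $0\le q\le n$, a *$q$-sample* consists of the terms $\xi_u$, in their original order, for $u$ in an independent uniformly random $q$-subset of $\{1,\dots,n\}$. It satisfies

$$\mathbb E[s\cdot(\text{sum of the sample})]\ \ge\ \frac qn\,(G_{I,1}-\eta)_+. \tag{10}$$

*Proof of Proposition 1.* Concatenate independent $q$-samples with $q=\lceil n/2\rceil$. The result is admissible. Since $2q-1\le n$, every window contains a whole sample. By (5) and (10), $\mathrm{OPT}\ge\frac12(G_{I,1}-\eta)$. Let $\eta\to0$ and use $f_\gamma(x^{\rm nv})\le G_{I,1}$ from (4). ■

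#### A.2.3 Analysis of Example 1 and Proof of Theorem 1(ii)

We first treat general $k$ and $\gamma$. Put $\varepsilon:=\gamma/2$ and $M:=n_k$.

*Base stock.* Choose a label $a$ uniformly. Then draw i.i.d. demands from $(1-\varepsilon)\mathbb P_0+\varepsilon\delta_a\in\mathcal P_\gamma$, where $\delta_a$ makes $a$ appear surely. Put $\mu:=1+(1-\varepsilon)d^{-2}$. Given the chosen label, a fixed product has mean demand $\mu+\varepsilon$ if the label is its own, and $\mu$ otherwise. By Jensen's inequality, its cost at level $x$ is at least

$$\frac1{dn_j}\big(n_j(\mu+\varepsilon)-x\big)_++\Big(1-\frac1d\Big)\frac1{dn_j}(x-n_j\mu)_+\ \ge\ \Big(1-\frac1d\Big)\frac\varepsilon d.$$

Summing over the $kd$ products gives

$$\mathrm{BS}\ge k\varepsilon(1-1/d). \tag{11}$$

*An adaptive policy.* Fix $\alpha_1,\dots,\alpha_k\ge0$. Let $\mathrm{age}_t(a)$ be $t$ minus the last period before $t$ in which $a$ appeared, or $\infty$ if there is none. Set

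$$x_t^{j,a}:=n_j+\max\{\alpha_j,\ 2M-\mathrm{age}_t(a)\}.$$

The position falls by at most one per period and demand is at least one, so orders are nonnegative. Distinct labels cannot have the same finite age. Hence the holding cost of class $j$ in any period is at most

$$\alpha_j/n_j+2M^2/d. \tag{12}$$

Call an appearance of a label an *onset* if that label did not appear in the preceding $M$ periods. The *size* $N$ of an onset at $t'$ is the number of appearances of its label in $\{t',\dots,t'+M-1\}$. Onsets of one label are more than $M$ periods apart, so no appearance is counted in two sizes.

Suppose product $(j,a)$ has a shortage in the window starting at $t$. Then $\mathrm{age}_t(a)>M$, so the first appearance of $a$ in the window is an onset, say at $t'$. Put $u:=t+n_j-t'\in\{1,\dots,n_j\}$. Let $Z$ count the appearances of all labels in the last $u$ periods of the window. The shortage cost is at most

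$$\frac1{n_j}\big(\min\{N,Z\}-\alpha_j\big)_+. \tag{13}$$

We charge this cost to the onset. An onset is charged at most once for each pair $(j,u)$.

*Proof of Theorem 1(ii).* Take $k=1$, $\gamma=2$ and $\alpha_1=\alpha:=\lambda_n/2$. By (7), $\kappa-1\le\alpha\le\kappa$. Since $Z\le u$, an onset of size $N$ is charged at most $\Phi(N)/n$, where

$$\Phi(N):=\sum_{u=1}^n(\min\{N,u\}-\alpha)_+.$$

We claim that $\Phi(N)\le\alpha N$.

- If $N\le\alpha$, then $\Phi(N)=0$.
- If $N=\ell$, only the $\ell$ terms with $u\ge\kappa$ contribute, so $\Phi(\ell)=H-\ell\alpha=\alpha\ell$.
- If $N>\ell$, each increment of $\Phi$ beyond $\ell$ is at most $n-\ell=\kappa-1\le\alpha$.
- If $\alpha<N<\ell$, the $\kappa$ terms with $u\ge\ell$ give $\Phi(\ell)-\Phi(N)\ge\kappa(\ell-N)\ge\alpha(\ell-N)$.

At most one label appears per period, so the average shortage cost is at most $\alpha/n$. Together with (12), this gives $\mathrm{OPT}\le\lambda_n/n+2n^2/d$. Compare with (11) and let $d\to\infty$. ■

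Theorem 1(iii) is the case $k=1$ of Theorem 2, which we prove next.

### A.3 Proof of Theorem 2

*Lower bound.* In Example 1 take $n_j=K^j$ for an integer $K\ge2$. The conditional probability that some label appears in a period is at most $p:=\min\{1,\varepsilon+1/d\}$. Use the policy of Section A.2.3 with

$$\alpha:=1-\frac k{\sqrt{k^2+1}},\qquad\eta:=K^{-1/3},\qquad\alpha_j:=(p\alpha+\eta)n_j+1.$$

Call a window of class $j$ *good* if, for every $u$, its last $u$ periods contain at most $pu+\eta n_j$ appearances. Within a window, the appearance indicators minus their conditional means are martingale differences with variances at most $1/4$. If the window is bad, some partial sum exceeds $\eta n_j/2$ in absolute value. By Doob's maximal inequality, this has probability at most $1/(\eta^2n_j)\le\eta$.

The total shortage cost of a class in one window is at most one. Bad windows therefore contribute at most $k\eta$ per period in expectation.

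By (13), the good windows of class $j$ charge an onset of size $N$ at most

$$\frac1{n_j}\sum_{u=1}^{n_j}\big(\min\{N,p(u-1)\}-p\alpha n_j\big)_+\ \le\ N\,\varphi\Big(\frac N{pn_j}\Big),$$

where

$$\varphi(z):=\frac1z\int_0^1(\min\{z,v\}-\alpha)_+\,dv.$$

The function $\varphi$ vanishes for $z\le\alpha$, decreases for $z\ge1$, and satisfies $\varphi(z)\le1/(2z)$. For $\alpha\le z\le1$,

$$\varphi(z)=1-\frac z2-\frac{\alpha(2-\alpha)}{2z}\ \le\ 1-\sqrt{\alpha(2-\alpha)}=1-\frac1{\sqrt{k^2+1}}=:\beta.$$

The arguments $N/(pn_j)$ form a geometric sequence. Among those exceeding $\alpha$, the smallest contributes at most $\beta$ to $\sum_j\varphi(N/(pn_j))$. The others contribute at most $\sum_{i\ge1}1/(2\alpha K^i)\le1/(\alpha K)$.

The onsets charged by windows starting in the first $T$ periods have expected total size at most $p(T+2M)$. Adding (12) and the bad windows, we obtain

$$\mathrm{OPT}\le p\Big(k\alpha+\beta+\frac1{\alpha K}\Big)+k\Big(2\eta+\frac1K+\frac{2M^2}d\Big).$$

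Let $d\to\infty$ and then $K\to\infty$. The right side tends to $\varepsilon(k+1-\sqrt{k^2+1})$. By (11),

$$\rho(k,\gamma)\ge\frac k{k+1-\sqrt{k^2+1}}=\frac{k+1+\sqrt{k^2+1}}2.$$

*First upper bound.* Apply Lemma 4 to each class and use (4).

*Second upper bound.* Let $k\ge9$ and $\theta:=k^{-1/3}<1/2$. Index the classes by $j$, with window lengths $n_j$. Put

$$b_j:=\lceil\theta n_j\rceil,\qquad p_j:=n_j-b_j+1.$$

Then $b_j\le p_j$ and $(1-\theta)n_j\le p_j\le n_j$.

Class $j$ is *active* on intervals of $b_j$ consecutive periods, one starting every $p_j$ periods. The phases of the classes are independent and uniform. Every window of class $j$ contains a whole active interval of that class.

Define the load $Y_j(t):=p_j/(kb_j)$ if $j$ is active at $t$, and $Y_j(t):=0$ otherwise. Let $Y(t):=\sum_jY_j(t)$. Assign period $t$ to class $j$ with probability $Y_j(t)/\max\{1,Y(t)\}$, and leave it unassigned with the remaining probability.

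If $q$ periods of an active interval of class $j$ are assigned to $j$, fill them with a fresh independent $q$-sample for that class. Fill unassigned periods with independent draws from $\mathbb P_0$. The resulting process is admissible by Lemma 1.

We have $\mathbb EY_j(t)=1/k$ and $Y_j(t)\le1/(k\theta)=\theta^2$. So $\sum_{i\ne j}Y_i(t)$ has mean at most $1$ and variance at most $\theta^2$, and it is independent of the phase of $j$. Conditionally on that phase,

$$\mathbb E\frac1{\max\{1,Y(t)\}}\ \ge\ 1-\mathbb E(Y(t)-1)_+\ \ge\ 1-\theta^2-\theta.$$

Consider the first whole active interval in a given window of class $j$. The number $q$ of its periods assigned to $j$ satisfies

$$\mathbb Eq\ \ge\ \frac{p_j}k(1-\theta-\theta^2)\ \ge\ \frac{n_j}k(1-2\theta).$$

Condition on all phases and assignments, and apply (5) and (10) to the sample in this interval. Every policy incurs an expected cost of at least $(1-2\theta)(G_{j,1}-\eta)_+/k$ on class $j$ in every period. Sum over $j$, let $\eta\to0$, and use (4). This gives $\mathrm{OPT}\ge(1-2\theta)\,\mathrm{BS}/k$. ■

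### A.4 Proof of Theorem 3

*Part (i).* Put $c_i:=\min\{W_i,U_i\}$ and

$$D:=\sup\sum_ic_in_i|\mu^i-\tilde\mu^i|,$$

where $\mu$ and $\tilde\mu$ range over the means of members of $\mathcal P_\gamma$. We prove that

$$\mathrm{BS}\le(1+A)\,\mathrm{OPT}+AD\qquad\text{and}\qquad D\le4\sqrt{3k^*}\,\mathrm{OPT}. \tag{14}$$

These imply the claim because $2+4\sqrt3<9$.

For the first inequality, fix a policy and an admissible process. Let $\mu_0$ be the nominal mean, and let $\mu_t$ be the conditional mean of $\xi_t$ given the past. Since $h_i$ is $Ac_i$-Lipschitz in $x$,

$$h_i(n_i\mu_0^i,S_t^i)\le h_i(x_t^i,S_t^i)+Ac_i|x_t^i-n_i\mu_0^i|.$$

Compare both $x_t^i$ and $n_i\mu^i_0$ with the conditional mean of $S_t^i$ given $\xi_1,\dots,\xi_{t-1}$. Jensen's inequality gives

$$c_i\,\mathbb E|x_t^i-n_i\mu_0^i|\ \le\ \mathbb E\,h_i(x_t^i,S_t^i)+c_i\sum_{u=0}^{n_i-1}\mathbb E|\mu^i_{t+u}-\mu_0^i|.$$

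Summed over $i$ and $t\le T$, the last terms total at most $(T+\max_in_i)D$. This proves the first inequality in (14).

For the second, take $\mathbb P,\tilde{\mathbb P}\in\mathcal P_\gamma$ with means $\mu,\tilde\mu$, and put $b_i:=2^{\lfloor\log_2n_i\rfloor}$. For each of the $k^*$ distinct values $b$, split time into blocks of length $b$ and give each block an independent fair sign. Let $X_t$ be the sum of the $k^*$ signs covering period $t$.

Given the signs, draw the demands $\zeta_t$ independently. Use $\mathbb P$ if $X_t>0$, $\tilde{\mathbb P}$ if $X_t<0$, and their average if $X_t=0$. This process is admissible by Lemma 1.

We have $\mathbb EX_t^2=k^*$ and $\mathbb EX_t^4\le3(k^*)^2$, so Hölder's inequality gives $\mathbb E|X_t|\ge\sqrt{k^*/3}$. By symmetry, each sign $\chi$ covering $t$ satisfies

$$\mathbb E[\chi\operatorname{sgn}X_t]=\frac{\mathbb E|X_t|}{k^*}\ge\frac1{\sqrt{3k^*}}.$$

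Apply (5) to product $i$ alone, with multiplier $c_i\operatorname{sgn}(\mu^i-\tilde\mu^i)\chi$. Here $\chi$ is the sign of the first block of length $b_i$ beginning at or after $t$. Each period shared by this block and the window contributes at least $c_i|\mu^i-\tilde\mu^i|/(2\sqrt{3k^*})$. By (6), the number of shared periods averages at least $n_i/2$ over $t$. Summing over $i$ and taking the supremum over $\mathbb P,\tilde{\mathbb P}$ completes the proof of (14).

*Part (ii).* Write $\xi_t$ for the common demand. By symmetry, the means of members of $\mathcal P_\gamma$ have infimum $\frac32-\delta$ and supremum $\frac32+\delta$ for some $\delta$. Mixing $\mathbb P_0$ with weight $\gamma/2$ on a distribution concentrated near $2$ shows that $\delta\ge\gamma/4$.

Consider two i.i.d. processes whose means approach these extremes. By Jensen's inequality, their costs under any base-stock vector $x$ add up, in the limit, to at least

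$$\sum_j\Big(\Big|\frac{x^j}{n_j}-\frac32-\delta\Big|+\Big|\frac{x^j}{n_j}-\frac32+\delta\Big|\Big)\ge2k\delta.$$

Hence $\mathrm{BS}\ge k\delta$, and $\mathrm{OPT}>0$ by part (i).

Now set $\xi_t:=\frac32$ for $t\le0$, and use the policy

$$x_t^j:=\xi_{t-n_j}+\dots+\xi_{t-1}.$$

Its orders $2\xi_t-\xi_{t-n_j}$ are nonnegative. With $n_{k+1}:=2n_k$, define

$$a_t^j:=\frac1{n_j}\sum_{u=0}^{n_j-1}\Big(\xi_{t+u}-\frac32\Big),\qquad 1\le j\le k+1.$$

The cost of product $j$ in period $t$ is $|a_t^j-a^j_{t-n_j}|$, and

$$(a_t^j-a_{t-n_j}^j)^2=2(a_t^j)^2+2(a^j_{t-n_j})^2-4(a^{j+1}_{t-n_j})^2.$$

Summing over $t$ and telescoping over $j$ gives, uniformly over demand paths,

$$\sum_{t=1}^T\sum_{j=1}^k(a_t^j-a^j_{t-n_j})^2\le4\sum_{t=1}^T(a_t^1)^2+O(1).$$

Under any admissible process, $a_t^1$ is the sum of two terms. One is an average of centered conditional means and is at most $\delta$ in absolute value. The other is an average of $n_1$ martingale differences with variances at most $1/4$. Since $n_1\ge16/\gamma^2\ge1/\delta^2$,

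$$\big(\mathbb E(a_t^1)^2\big)^{1/2}\le\delta+\frac1{2\sqrt{n_1}}\le\frac{3\delta}2.$$

The Cauchy–Schwarz inequality now gives $\mathrm{OPT}\le3\delta\sqrt k$. Therefore $\mathrm{BS}\ge\frac13\sqrt k\cdot\mathrm{OPT}$. ■
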